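# Order-Preserving Weighted Procedures: Limits, Optimality, and Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple testing procedure is *order-preserving* if it never rejects one hypothesis while retaining another with a smaller raw $p$-value. The weighted alternative Holm procedure (WAP) has this property. The more powerful weighted Holm procedure (WHP) in general does not. We ask how much any order-preserving procedure can gain from weights if it controls the familywise error rate (FWER) at level $\alpha$ under arbitrary dependence. Power is evaluated in an independent two-groups model with hypothesis-specific priors and $m_0$ expected true nulls. We show that no hypothesis can be tested at an effective level above $(\alpha+\ell+o(1))/m_0$, where $\ell$ bounds the local false discovery rates at the Bonferroni scale. The constant is sharp. For sparse signals with $\ell\to0$, unweighted Bonferroni is therefore asymptotically most powerful in this class for all hypotheses simultaneously. For sparse signals and any $\ell$, every order-preserving procedure is asymptotically dominated by WAP with suitable fixed weights. The power deficit of WAP is thus the price of order preservation itself.

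## 1 Introduction

Hypotheses in clinical and genetic studies often differ in importance or plausibility, and weights are the usual way to express this. There are two standard weighted forms of Holm's method. WHP (Holm, 1979) examines hypotheses in the order of their weighted $p$-values, and WAP (Benjamini and Hochberg, 1997) examines them in the order of their raw $p$-values. The conclusions of WAP are easier to defend, since a weaker finding is never declared significant ahead of a stronger one. However, WAP is not monotone in the $p$-values, and its step-up analogue has further defects (Tamhane and Liu, 2008). Li and Guo (2026) proved that WHP rejects everything that WAP rejects. They also proved that the critical values of WAP cannot be enlarged when $\min_i w_i/\max_i w_i\ge\alpha$.

These results leave open where the fault lies. Is WAP a poor way to combine weights with the raw ordering, or is there no good way?

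Earlier optimality results do not decide this. Gordon and Salzman (2008) showed that Holm's procedure dominates the symmetric monotone step-down procedures; see also Gordon (2011). Symmetry, however, excludes weights. Lehmann, Romano and Shaffer (2005) obtained maximin results under a monotonicity restriction. The theory of optimal weights (Spjøtvoll, 1972; Rubin, Dudoit and van der Laan, 2006; Roeder and Wasserman, 2009) finds substantial gains, but allows the raw order to be overturned. Admissibility theory (Goeman, Hemerik and Solari, 2021; Vovk, Wang and Wang, 2022) does not impose order preservation.

Our main results cover all order-preserving procedures that control the FWER under arbitrary dependence. They assume no symmetry, monotonicity or stepwise form. We first show that any FWER-controlling procedure must leave a Poisson-like number of small $p$-values unrejected. This gives a sharp ceiling on the power of order-preserving procedures. We then show that, for sparse signals, the WAPs form an asymptotically complete class. Finally, when $p$-values of Bonferroni size are convincing evidence, down-weighting a fixed fraction of the hypotheses lowers the effective level of WAP for every hypothesis, including the most heavily weighted.

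Section 2 gives the notation, and Section 3 treats monotonicity. Section 4 derives the power limits, and Section 5 establishes the optimality of WAP. Section 6 concludes. Proofs are in Section 7.

## 2 Preliminaries

### 2.1 Basic notation

Let $M=\{1,\dots,m\}$ index the hypotheses $H_1,\dots,H_m$. A procedure is a Borel map $\mathcal R:[0,1]^m\to2^M$ giving the set of rejections. It is *valid* if
$$\Pr\{\mathcal R(P)\cap I\neq\varnothing\}\le\alpha$$
for every $I\subseteq M$ and every random vector $P$ with $\Pr(P_j\le x)\le x$ for all $j\in I$ and $x\in[0,1]$. This is strong FWER control under arbitrary dependence. We fix $\alpha\in(0,1/5]$ throughout.

### 2.2 Order-preserving procedures

**Definition 2.1.** A procedure is *order-preserving* if $i\in\mathcal R(p)$ and $p_j<p_i$ imply $j\in\mathcal R(p)$.

**Procedure 2.1** (Benjamini and Hochberg, 1997). Given positive weights $w$, sort the raw $p$-values, breaking ties by index. $\mathrm{WAP}(w,\alpha)$ rejects $H_{(i)}$ if
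$$p_{(j)}\le\frac{\alpha\,w_{(j)}}{w_{(j)}+\dots+w_{(m)}}\qquad\text{for all }j\le i.$$

WHP applies the same rule after sorting by $p_j/w_j$. With equal weights, both reduce to Holm's procedure. Bonferroni, Holm and WAP are valid and order-preserving.

### 2.3 The working model

Power is computed in the two-groups model (Efron et al., 2001), with a separate prior for each hypothesis. Independently over $j$, the hypothesis $H_j$ is true with probability $\pi_j$, and then $P_j$ is uniform. Otherwise $P_j$ has a nonincreasing density $g_j$ with distribution function $G_j$. The marginal density is $f_j=\pi_j+(1-\pi_j)g_j$, and its distribution function $F_j$ is concave. A procedure may be designed with full knowledge of all $\pi_j$ and $g_j$.

Put
$$m_0=\sum_j\pi_j>0,\qquad \ell(t)=\max_{j:\,\pi_j>0}\frac{\pi_j}{f_j(t)}\le1 .$$
Thus $\ell(t)$ is the largest local false discovery rate of a $p$-value in $(0,t]$. It is nondecreasing in $t$. A sequence of models is *sparse* if $m\to\infty$ and $m_0/m\to1$.

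Let $\varphi_i(x)$ be the probability that $H_i$ is rejected when $P_i$ is set to $x$ and the other $p$-values follow the model. The *effective level* and the *power* for $H_i$ are
$$\lambda_i(\mathcal R)=\int_0^1\varphi_i(x)\,dx,\qquad \mathrm{Pow}_i(\mathcal R)=\int_0^1\varphi_i(x)g_i(x)\,dx .$$
For Bonferroni they equal $\alpha/m$ and $G_i(\alpha/m)$. Since $0\le\varphi_i\le1$ and $g_i$ is nonincreasing,
$$\mathrm{Pow}_i(\mathcal R)\le G_i(\lambda_i(\mathcal R)),\qquad G_i(\kappa x)\le\kappa G_i(x)\quad(\kappa\ge1).\tag{1}$$

The critical value that WAP applies to $H_j$ is never below $\alpha w_j/\sum_kw_k$. Hence, for any numbers $0\le a_j\le\alpha w_j/\sum_kw_k$,
$$\varphi_i^{\mathrm{WAP}}(x)\ge\prod_{j\ne i}\bigl\{1-(F_j(x)-F_j(a_j))_+\bigr\},\qquad x\le a_i.\tag{2}$$

## 3 Order preservation and monotonicity

We begin with an elementary result that holds for every $m$. A procedure is *monotone* if lowering $p$-values never reduces the number of rejections. An order-preserving procedure is a *raw step-down procedure* if a rejected $H_i$ stays rejected when all $p$-values larger than $p_i$ are replaced by $1$. WAP is one. So is any graphical procedure run in the order of the raw $p$-values.

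**Proposition 3.1.** *A valid, monotone raw step-down procedure rejects only hypotheses that the unweighted Holm procedure rejects.*

This is a version of the theorem of Gordon and Salzman (2008) that needs no symmetry. It shows that WAP cannot be repaired within its class: a valid raw step-down procedure that ever makes a rejection that Holm misses must fail to be monotone.

## 4 Power limits

We now drop both monotonicity and the step-down form. The first theorem does not require order preservation either. Let
$$N_t=\#\{j\notin\mathcal R(P):P_j\le t\}.$$

**Theorem 4.1.** *Let $\mathcal R$ be valid, $0<\varepsilon\le1$ and $0<t\le\varepsilon/32$. In the working model, for every $z\in[0,1]$ (with $0^0=1$),*
$$\mathbb E\,z^{N_t}\le\exp\left\{-(1-z)\frac{((1-\varepsilon)m_0t-\alpha)_+}{\ell(t)}\right\}+2e^{-\varepsilon^2m_0/24}.$$

The main term is the generating function of a Poisson variable. An order-preserving procedure can reject a $p$-value above $t$ only when $N_t=0$, which leads to the following limit.

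**Theorem 4.2.** *Suppose that $m_0\to\infty$ and $\limsup\ell(\beta/m_0)\le\ell_0$ for every fixed $\beta>0$. Every sequence of valid order-preserving procedures satisfies*
$$\max_i\lambda_i(\mathcal R)\le\frac{\alpha+\ell_0+o(1)}{m_0}.$$
*In particular, if the models are sparse and $\ell_0=0$, then uniformly in $i$,*
$$\mathrm{Pow}_i(\mathcal R)\le(1+o(1))\,\mathrm{Pow}_i(\mathrm{Bonferroni}).$$

The condition $\ell_0=0$ says that a $p$-value of Bonferroni size is convincing, whichever hypothesis it belongs to. It allows the prior odds of different hypotheses to differ by unbounded factors. The value $\ell_0=1$ is always permitted.

**Example 4.1** (Both bounds are sharp). Fix $\ell_0\in(0,1]$. Let $g_j=\sqrt m\,\mathbf 1_{(0,m^{-1/2}]}$ and $1-\pi_j=(1/\ell_0-1)m^{-1/2}$. On $(0,m^{-1/2}]$, the density $f_j$ is a constant that tends to $1/\ell_0$.

For Bonferroni, $N_{\beta/m}$ is asymptotically Poisson with mean $(\beta-\alpha)_+/\ell_0$. Theorem 4.1, with $\varepsilon=m^{-1/4}$, is therefore an equality in the limit.

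For WAP with $w=(\sqrt m,1,\dots,1)$, inequality (2) gives $\liminf\varphi_1(\beta/m)\ge e^{-(\beta-\alpha)_+/\ell_0}$. Fatou's lemma then gives $\liminf m\lambda_1\ge\alpha+\ell_0$, so the constant in Theorem 4.2 is attained. For sparse models with $\ell_0=0$, Bonferroni attains it.

**Remark 4.1.** In the informative simulation settings of Li and Guo (2026), WAP outperforms Holm. There the weight ranges for true and false nulls do not overlap. A lightly weighted hypothesis is then certainly true, which corresponds to $\ell\equiv1$, the case in which Theorem 4.2 leaves the most room for a gain.

## 5 Optimality of WAP and the cost of unequal weights

### 5.1 A complete class theorem

When $\ell_0>0$, weights can help, and a more elaborate procedure might be expected to use them better than WAP. Asymptotically, none does.

**Theorem 5.1.** *Consider sparse models and any sequence of valid order-preserving procedures $\mathcal R$.*

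*(i) There are nonrandom positive weights $w=w^{(m)}$ and levels $\alpha_m\to\alpha$ such that, uniformly in $i$,*
$$\mathrm{Pow}_i(\mathcal R)\le(1+o(1))\,\mathrm{Pow}_i(\mathrm{WAP}(w,\alpha_m)).$$

*(ii) Suppose that, for some constant $K\ge1$ and all large $m$, every function $x^Kg_j(x)$ is nondecreasing on $(0,m^{-1/2}]$. Then one may take $\alpha_m=\alpha$.*

A single weight vector serves all hypotheses, so the conclusion also holds for every weighted average of the powers.

The condition in (ii) holds for one-sided normal tests whose means $\mu_j\ge0$ are uniformly $O(\sqrt{\log m})$. Indeed, with $\bar\Phi$ the standard normal tail function, Mills' inequality gives $-d\log g_j/d\log x\le\mu_j/\bar\Phi^{-1}(x)$ for $x<1/2$.

### 5.2 The light weights govern WAP

When $\ell_0=0$, equal weights are asymptotically best, and unequal weights can harm every hypothesis. Write $\bar w$ for the mean weight.

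**Proposition 5.1.** *Consider sparse models with $\ell(\beta/m)\to0$ for every $\beta>0$, and weights with $\sum_jw_j(1-\pi_j)=o(m\bar w)$. Suppose that at least $\zeta m$ hypotheses have $w_j\le\tau\bar w$, where $\zeta,\tau\in(0,1)$ are fixed. Then, uniformly in $i$,*
$$\mathrm{Pow}_i(\mathrm{WAP}(w,\alpha))\le(1+o(1))\,G_i(\tau\alpha/m).$$

The condition on $\sum_jw_j(1-\pi_j)$ is automatic if $\max_jw_j=O(\bar w)$. Even the most heavily weighted hypothesis then does no better than under Bonferroni at the reduced level $\tau\alpha$.

**Example 5.1.** Consider one-sided normal tests with alternative mean $\mu=\sqrt{(\log m)/2}$. One tenth of the hypotheses have $1-\pi_j=81m^{-1/2}$ and weight $5.5$. The rest have $1-\pi_j=m^{-1/2}$ and weight $0.5$. Thus $\bar w=1$, and the favored tenth holds 90% of the expected signals.

Mills' ratio gives $g_j(\beta/m)=m^{3/4+o(1)}$, so $\ell(\beta/m)\to0$. It also gives $G_j(\kappa\alpha/m)/G_j(\alpha/m)\to\sqrt\kappa$. The limiting expected numbers of correct rejections, relative to Bonferroni, are as follows.

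| Procedure | Relative number of correct rejections |
|---|---|
| WHP | at least $0.9\sqrt{5.5}+0.1\sqrt{0.5}\approx2.18$ |
| Any valid order-preserving procedure | at most $1$ |
| WAP | $\sqrt{0.5}\approx0.71$ |

The first row holds because WHP rejects whenever $P_j\le\alpha w_j/m$. The second is Theorem 4.2. The third follows from Proposition 5.1 and the fact that WAP rejects every $P_j\le0.5\alpha/m$. At $\alpha=0.05$, these weights satisfy the optimality condition of Li and Guo (2026).

*In summary, WAP makes the best asymptotic use of weights that the raw order allows. When small $p$-values are convincing, that best use is to set the weights equal.*

## 6 Conclusion

The two known weaknesses of WAP follow from its respect for the raw order. Its lack of monotonicity is shared by every valid raw step-down procedure that ever improves on Holm. In large sparse problems, no other order-preserving procedure can make up its loss of power.

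*For large sparse problems in which $p$-values of Bonferroni size are convincing, we recommend unweighted Holm if the raw order must be respected. If the weights are meant to increase power, the raw order must be given up, as in WHP.*

Our power results use an independent working model and concern large $m$. Only Proposition 3.1 is informative for the small families of a typical clinical trial. Sharp bounds under dependent working models remain open.

## 7 Proofs

### 7.1 Proof of Proposition 3.1

Let $i\in\mathcal R(p)$ with $p_i>0$, and put $I=\{j:p_j\ge p_i\}$. Order preservation gives $|\mathcal R(p)|>m-|I|$. Choose $y\in(0,p_i)$ larger than every $p_k$ with $k\notin I$.

Fix $j\in I$ and lower $p_j$ to $y$. By monotonicity, some index in $I$ is rejected. By order preservation, $j$ is rejected. By the step-down property, $j$ is still rejected at the vector $q^j$ obtained by also raising all coordinates in $I\setminus\{j\}$ to $1$.

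Let $P=q^j$ with probability $\min(y,1/|I|)$ for each $j\in I$, and let $P=(1,\dots,1)$ otherwise. The coordinates in $I$ are super-uniform, so validity gives $|I|y\le\alpha$. Letting $y\uparrow p_i$, we obtain
$$p_i\le\frac{\alpha}{\#\{j:p_j\ge p_i\}}\qquad\text{for every }i\in\mathcal R(p),$$
the case $p_i=0$ being trivial.

If $i\in\mathcal R(p)$, then each value $p_{(k)}\le p_i$ is the $p$-value of a rejected hypothesis. Hence $p_{(k)}\le\alpha/(m-k+1)$ for all such $k$, and Holm rejects $H_i$. $\square$

### 7.2 Three lemmas

Fix a valid procedure $\mathcal R$, a number $\varepsilon\in(0,1]$, and $0<t\le s/8$, where $s=\varepsilon/4$. In the working model, define
$$X_j=\begin{cases}s\lfloor P_j/s\rfloor,&H_j\text{ true},\\0,&H_j\text{ false},\end{cases}\qquad \xi_j=\mathbf 1\{X_j>0\},\qquad r_j=\mathbb E\xi_j=(1-s)\pi_j.$$
The $X_j$ are independent and take finitely many values. They satisfy $X_j\le P_j$, and $P_j\le t$ forces $X_j=0$. If $r_j>0$, then
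$$\Pr(X_j\le y\mid\xi_j=1)\le\frac y{1-s}\le\frac{4y}3.\tag{3}$$

Define the *implicit critical values* of $\mathcal R$ by
$$c_j(x)=\sup\{p_j:\ p\in[0,1]^m,\ j\in\mathcal R(p),\ p_j\le t,\ p_k\ge x_k\text{ for all }k\ne j\},$$
with $\sup\varnothing=0$. Each $c_j$ takes values in $[0,t]$, is nonincreasing in $x$, and does not depend on $x_j$. By definition,
$$p\ge x,\quad p_j\le t,\quad j\in\mathcal R(p)\quad\Longrightarrow\quad p_j\le c_j(x).\tag{4}$$

We use Harris' inequality (Harris, 1960): two bounded, coordinatewise nonincreasing functions of independent real random variables are nonnegatively correlated.

The first lemma shows that the implicit critical values nearly obey the Bonferroni constraint. It uses a least favorable distribution built from disjoint rejection events, as in Lehmann and Romano (2005). It also uses the familiar principle that conditioning a product measure on an event that is not too rare distorts few marginals (see, e.g., Raz, 1998).

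**Lemma 7.1.** *For $b\ge0$, we have $\Pr\{\sum_j\xi_jc_j(X)>\alpha+bt\}\le e^{-sb}$.*

*Proof.* Call the event $A$. Condition on $J=\{j:\xi_j=1\}$ and write $\Pr_J$ for the conditional law, under which the $X_j$ remain independent. Suppose that $\Pr_J(A)>e^{-sb}$, and let $Q=\Pr_J(\,\cdot\mid A)$.

**Step 1. Few marginals are distorted.** Let $B$ be the set of $k\in J$ for which some $y_k\ge s$ satisfies $Q(X_k\le y_k)>4y_k$. Put $W=\sum_{k\in B}\mathbf 1\{X_k\le y_k\}$. Jensen's inequality and (3) give
$$\Pr\nolimits_J(A)\,e^{4\sum_By_k}\le\mathbb E_Je^W\le e^{\frac43(e-1)\sum_By_k}\le e^{3\sum_By_k}.$$
Thus $\Pr_J(A)\le e^{-s|B|}$, so $|B|<b$. With $I=J\setminus B$, it follows that $\sum_{j\in I}c_j(x)>\alpha$ for every $x$ in the finite support of $X$ under $Q$.

**Step 2. A distribution that violates validity.** For each such $x$ and each $j\in I$ with $c_j(x)>0$, choose a vector $p^{x,j}$ from the set defining $c_j(x)$. Let $u_j(x)\le t$ be its $j$th coordinate, and put $u_j(x)=0$ if $c_j(x)=0$. By finiteness, the choices can be made so that, for some $a\in(\alpha,0.21]$,
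$$u(x):=\sum_{j\in I}u_j(x)\ge a\qquad\text{for all such }x.$$
Let $P^*=p^{x,j}$ with probability $Q(X=x)\,a\,u_j(x)/u(x)$. Let $P^*=(1,\dots,1)$ with the remaining probability $1-a$.

Take $k\in I$ and $y<1$. The pairs $(x,k)$ contribute at most
$$\sum_xQ(X=x)\,u_k(x)\mathbf 1\{u_k(x)\le y\}\le\min(y,t)$$
to $\Pr(P^*_k\le y)$. The pairs $(x,j)$ with $j\ne k$ contribute at most $aQ(X_k\le y)$, because $p_k^{x,j}\ge x_k$. This second contribution is zero for $y<s$. For $y\ge s$, the total is at most
$$t+4ay\le y/8+0.84y\le y.$$
So $P^*_k$ is super-uniform for every $k\in I$. Yet $\mathcal R(P^*)$ meets $I$ with probability at least $a>\alpha$, a contradiction. Averaging over $J$ proves the lemma. $\square$

**Lemma 7.2.** *Let $S=\sum_j\pi_jc_j(X)$. Then $\Pr(S>\alpha+\varepsilon m_0t)\le2e^{-\varepsilon^2m_0/24}$.*

*Proof.* Write $c_j=c_j(X)$, and put
$$S'=\sum_jr_jc_j,\qquad Z=\sum_j\xi_jc_j+t\sum_j(r_j-\xi_j),\qquad\Psi(v)=\exp\Bigl\{\frac{s(v-\alpha)}{4t}\Bigr\}.$$
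Then $Z-S'=\sum_j(r_j-\xi_j)(t-c_j)$.

Fix all coordinates of $X$ except $X_j$. The factor $t-c_j$ is then a nonnegative constant. Both $r_j-\xi_j$ and $\Psi'(S')$ are nonincreasing in $X_j$, and the former has mean zero. Hence $\mathbb E[\Psi'(S')(Z-S')]\ge0$. Convexity of $\Psi$ now gives $\mathbb E\Psi(S')\le\mathbb E\Psi(Z)$.

Lemma 7.1 and the independence of the $\xi_j$ give, respectively,
$$\mathbb E\exp\Bigl\{\frac s{2t}\Bigl(\sum_j\xi_jc_j-\alpha\Bigr)\Bigr\}\le2,\qquad \mathbb E\exp\Bigl\{\frac s2\sum_j(r_j-\xi_j)\Bigr\}\le e^{m_0s^2/8}.$$
The second bound uses $e^{-v}-1+v\le v^2/2$ for $v\ge0$. By Cauchy–Schwarz, $\mathbb E\Psi(Z)\le\sqrt2\,e^{m_0s^2/16}$. Markov's inequality yields
$$\Pr(S'>\alpha+3sm_0t)\le\sqrt2\,e^{-11m_0s^2/16}\le2e^{-\varepsilon^2m_0/24}.$$
Finally, $S\le S'+sm_0t$ and $4s=\varepsilon$. $\square$

For $u\in[0,t]$, call $j$ *blocked at $u$* if $c_j(X)<P_j\le u$. By (4), a blocked hypothesis is not rejected. For $D\subseteq M$, let $T_D(u)$ be the number of indices in $D$ that are blocked at $u$, and put
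$$Y_D(u,c)=\sum_{j\in D}(F_j(u)-F_j(c_j))_+ .$$
The function $Y_D$ is convex and nonincreasing in $c$, and nondecreasing in $u$. The next proof adapts the differential inequality of Janson (1990).

**Lemma 7.3.** *Let $h$ be a nonincreasing function with values in $[0,1]$. For $y\ge0$ and $z\in[0,1]$,*
$$\mathbb E\bigl[h(X)z^{T_D(u)}\bigr]\le e^{-(1-z)y}\,\mathbb Eh(X)+\Pr\{Y_D(u,c(X))<y\}.$$

*Proof.* Put $\Delta_j=(F_j(u)-F_j(c_j(X)))_+$. Given $X$, the indices are blocked independently, with probabilities $q_j=(1-\xi_j)\Delta_j/(1-r_j)$. For $v\in[0,1]$, define
$$V=h(X)\prod_{k\in D}(1-vq_k),\qquad V_j=h(X)\prod_{k\in D\setminus\{j\}}(1-vq_k),\qquad\psi(v)=\mathbb EV.$$
The quantity to be bounded is $\psi(1-z)$, and $-\psi'(v)=\sum_{j\in D}\mathbb E[q_jV_j]$.

For $k\ne j$, the probability $q_k$ is nondecreasing in $X_j$. Hence $V_j$ is nonincreasing in $X_j$. Since $\Delta_j$ does not depend on $X_j$,
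$$\mathbb E[q_jV_j]=\mathbb E\bigl[\Delta_j\,V_j|_{X_j=0}\bigr]\ge\mathbb E[\Delta_jV_j]\ge\mathbb E[\Delta_jV].$$
Let $d=\Pr\{Y_D(u,c(X))<y\}$. Summing over $j$ and using $0\le V\le1$, we get $-\psi'(v)\ge y(\psi(v)-d)$. So $e^{yv}(\psi(v)-d)$ is nonincreasing, and $\psi(v)\le e^{-yv}\psi(0)+d$. $\square$

### 7.3 Proof of Theorem 4.1

We have $N_t\ge T_M(t)$. Since $f_j\ge\pi_j/\ell(t)$ on $(0,t]$, we also have
$$Y_M(t,c(X))\ge\frac{m_0t-S}{\ell(t)}.$$
Apply Lemma 7.3 with $h=1$, $D=M$, $u=t$ and $y=((1-\varepsilon)m_0t-\alpha)_+/\ell(t)$. Its last term is at most $\Pr(S>\alpha+\varepsilon m_0t)$, which Lemma 7.2 bounds. $\square$

### 7.4 Proof of Theorem 4.2

Assume $m_0\ge2$. Fixing $p_i=x$ gives a valid procedure for the other $m-1$ hypotheses, whose expected number of true nulls is at least $m_0-1$. If $H_i$ is rejected and $t\le x$, then almost surely none of the others is retained with a $p$-value at most $t$. Theorem 4.1 with $z=0$ therefore gives, for $0<t\le\min(x,\varepsilon/32)$,
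$$\varphi_i(x)\le\exp\Bigl\{-\frac{((1-\varepsilon)(m_0-1)t-\alpha)_+}{\ell(t)}\Bigr\}+2e^{-\varepsilon^2(m_0-1)/24}.\tag{5}$$

First take $\varepsilon=1/2$ and $t=\min(x,1/64)$. Using $\ell\le1$ and $m_0-1\ge m_0/2$, we find $\varphi_i(x)\le e^{\alpha-m_0x/4}+4e^{-m_0/256}$. Hence, in every working model with $m_0\ge2$,
$$\int_u^1\varphi_i(x)\,dx\le\frac5{m_0}e^{-m_0u/4}+4e^{-m_0/256}.\tag{6}$$

Next fix $\varepsilon\in(0,1)$ and $L>0$. For large $m_0$, use (5) with $t=x$ on $(0,L/m_0]$, and use (6) on the rest of the interval. This gives
$$\lambda_i\le\frac{\alpha+\ell(L/m_0)}{(1-\varepsilon)(m_0-1)}+\frac{5e^{-L/4}}{m_0}+o(1/m_0),$$
uniformly in $i$. Letting $m_0\to\infty$, and then $\varepsilon\downarrow0$ and $L\uparrow\infty$, proves the first claim. The second follows from (1). $\square$

### 7.5 Proof of Theorem 5.1

The implicit critical values are random and need not concentrate. We obtain fixed weights by averaging them over an event on which they are unusually favorable.

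Fix $\eta\in(0,1/2)$ and put $\gamma=\eta^2/8$. Let $n$ be the least integer with $L:=n\gamma\ge8\log(20/\gamma)$. Set
$$t=L/m,\qquad\varepsilon=\eta/(4L),\qquad s=\varepsilon/4,\qquad\delta=s/n,\qquad u_k=k\gamma/m\quad(0\le k\le n).$$
All statements below hold for large $m$, uniformly in $i$. In particular, Section 7.2 applies. Since $m_0\ge m/2$, inequality (6) gives
$$\int_t^1\varphi_i\le\gamma/m.\tag{7}$$

Let $\sigma=(1-m_0/m)^{1/2}$ and $D=\{j:1-\pi_j\le\sigma\}$. Then $|M\setminus D|\le\sigma m$. For $j\in D$ we have $F_j(t)\le\omega$, where $\omega:=t+\sigma\to0$.

**Step 1. Construction of the weights.** For $0\le k<n$, let $y_k$ be the least number with $\Pr\{Y_D(u_k,c(X))\le y_k\}\ge\delta$. Then $\Pr\{Y_D(u_k,c(X))<y_k\}\le\delta$. Define
$$A=\bigcap_{k<n}\{Y_D(u_k,c(X))\le y_k\},\qquad\bar c_j=\mathbb E[c_j(X)\mid A].$$
Each event in the intersection is decreasing in $X$. Harris' inequality gives the first two bounds below, and Jensen's inequality gives the third:
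$$\Pr(A)\ge\delta^n,\qquad\bar c_j\ge\mathbb Ec_j(X),\qquad Y_D(u_k,\bar c)\le y_k.\tag{8}$$
Since $S\le L$ and $\delta^n$ does not depend on $m$, Lemma 7.2 yields
$$\sum_j\bar c_j\le\mathbb E[S\mid A]+(m-m_0)t\le\alpha+\eta/4+o(1).$$

Put $w_j=\max\{\bar c_j,\eta/(2m)\}$ for $j\in D$, and $w_j=t$ for $j\notin D$. Then
$$w_j\ge\bar c_j,\qquad \frac{\eta}{2m}\le w_j\le t,\qquad\sum_jw_j\le\alpha+\eta.$$
Let $\rho(x)=\exp\{-Y_D(x,w)\}$ for $x\ge0$, and $\rho(x)=1$ for $x<0$. This function is nonincreasing and equals $1$ for $x\le\eta/(2m)$. Write
$$\Lambda_i(v)=\int_0^{\min(v,w_i)}\rho(x)\,dx.$$

**Step 2. An upper bound for $\mathcal R$.** Let $x\in(u_k,u_{k+1}]$. Set $P_i$ to $x$ and $X_i$ to $0$, leaving the other coordinates unchanged. Suppose $H_i$ is rejected. By (4) and order preservation, $c_i(X)\ge x$ and no other index is blocked at $u_k$. By independence,
$$\varphi_i(x)\le\Pr\{c_i(X)\ge x,\ T_{D\setminus\{i\}}(u_k)=0\mid X_i=0\}.$$

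Apply Lemma 7.3 to $D\setminus\{i\}$, with $z=0$, $y=(y_k-\omega)_+$ and $h(X)=\mathbf 1\{X_i=0,\ c_i(X)\ge x\}$. Its last term is at most $\delta$, because $Y_{D\setminus\{i\}}\ge Y_D-\omega$ at $u_k$. Moreover, $c_i(X)$ is independent of $X_i$, and $\Pr(X_i=0)\ge s$. Hence
$$\varphi_i(x)\le e^{\omega-y_k}\Pr\{c_i(X)\ge x\}+1/n.$$
By (8), $e^{-y_k}\le\rho(u_k)\le\rho(x-\gamma/m)$. So, for all $x\in(0,t]$,
$$\varphi_i(x)\le\Pr\{c_i(X)\ge x\}\rho(x)+\{\rho(x-\gamma/m)-\rho(x)\}+(e^\omega-1)+1/n.$$

Integrate over $(0,\min(v,t)]$. The first term gives $\mathbb E\int_0^{\min(v,c_i(X))}\rho$. This integral is a concave nondecreasing function of $c_i(X)$, and $\mathbb Ec_i(X)\le w_i$. By Jensen's inequality, the first term therefore contributes at most $\Lambda_i(v)$. The other three contribute at most $\gamma/m$, $o(1/m)$ and $\gamma/m$. Together with (7),
$$\int_0^v\varphi_i\le\Lambda_i(v)+4\gamma/m.$$
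If $v\ge\eta/(2m)$, then $4\gamma/m=\eta^2/(2m)\le\eta\Lambda_i(v)$. If $v<\eta/(2m)$, then $\int_0^v\varphi_i\le v=\Lambda_i(v)$. Therefore
$$\int_0^v\varphi_i\le(1+\eta)\Lambda_i(v),\qquad0\le v\le1.\tag{9}$$

**Step 3. A lower bound for WAP at level $\alpha+\eta$.** For $0<v\le t$, the average of $\rho$ over $[0,v]$ is at least $\eta/(2L)$. Jensen's inequality gives
$$\int_0^v\rho^\kappa\ge\Bigl(\frac\eta{2L}\Bigr)^{\kappa-1}\int_0^v\rho,\qquad\kappa\ge1.\tag{10}$$

Apply (2) to $\mathrm{WAP}(w,\alpha+\eta)$ with $a_j=w_j$. For $x\le w_i$, the factors with $j\notin D$ equal $1$. For the other factors, use $1-d\ge e^{-d/(1-\omega)}$, which holds for $0\le d\le\omega$. This gives $\varphi_i^{\mathrm{WAP}}(x)\ge\rho(x)^{1/(1-\omega)}$ for $x\le w_i$. By (10), uniformly in $v$,
$$\int_0^v\varphi_i^{\mathrm{WAP}}\ge(1-o(1))\Lambda_i(v).\tag{11}$$

The nonincreasing density $g_i$ is, almost everywhere, a mixture of indicators of intervals $(0,v]$. So (9) and (11) imply
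$$\mathrm{Pow}_i(\mathcal R)\le(1+\eta+o(1))\,\mathrm{Pow}_i(\mathrm{WAP}(w,\alpha+\eta)).$$
Letting $\eta=\eta_m\to0$ sufficiently slowly proves (i).

**Step 4. A lower bound for WAP at level $\alpha$.** Put $\theta=\alpha/(\alpha+\eta)$. Under the condition in (ii), $f_j(\theta u)\le\theta^{-K}f_j(u)$ for $0<u\le t$. Hence, for $x\le t$,
$$(F_j(\theta x)-F_j(\theta w_j))_+\le\theta^{1-K}(F_j(x)-F_j(w_j))_+ .$$
Apply (2) to $\mathrm{WAP}(w,\alpha)$ with $a_j=\theta w_j$, and put $\kappa=\theta^{-K}$. Once $1-\omega\ge\theta$, the argument of Step 3 gives $\varphi_i^{\mathrm{WAP}}(\theta x)\ge\rho(x)^\kappa$ for $x\le w_i$. By (10),
$$\int_0^v\varphi_i^{\mathrm{WAP}}\ge\theta\Bigl(\frac\eta{2L}\Bigr)^{\kappa-1}\Lambda_i(v).$$
As $\eta\to0$, we have $\theta\to1$, $\kappa-1=O(\eta)$ and $L=O(\log(1/\eta))$. The factor multiplying $\Lambda_i(v)$ therefore tends to $1$. Using this bound in place of (11) proves (ii). $\square$

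### 7.6 Proof of Proposition 5.1

Fix $\tau\alpha<\beta'<\beta$, and call $j$ *light* if $w_j\le\tau\bar w$. Let $A$ be the event that at least two light indices have $P_j\in(\beta'/m,\beta/m)$ and that
$$\sum_kw_k\mathbf 1\{P_k<\beta/m\}\le(1-\tau\alpha/\beta')\,m\bar w.$$
The number of light indices with $P_j$ in that interval is a sum of independent indicators. Its mean is at least
$$\frac{\{\zeta m-(m-m_0)\}(\beta-\beta')}{m\,\ell(\beta/m)}\to\infty.$$
The weighted sum has mean at most $\beta\bar w+\sum_kw_k(1-\pi_k)=o(m\bar w)$. Chebyshev's and Markov's inequalities give $\Pr(A)\to1$.

On $A$, set any one coordinate $P_i$ to a value $x\ge\beta/m$. Some light $j\ne i$ still has $P_j\in(\beta'/m,\beta/m)$. The hypotheses that do not precede $H_j$ have total weight at least $(\tau\alpha/\beta')m\bar w$. The critical value of $H_j$ is therefore at most $\beta'/m<P_j$, and WAP stops before reaching $H_i$.

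Thus $\varphi_i(x)\le\Pr(A^c)$ for all $x\ge\beta/m$. With (6), for fixed $L>\beta$,
$$m\max_i\lambda_i\le\beta+L\Pr(A^c)+10e^{-L/8}+o(1).$$
Let $m\to\infty$, and then $L\uparrow\infty$ and $\beta\downarrow\tau\alpha$. This gives $\limsup m\max_i\lambda_i\le\tau\alpha$, and (1) completes the proof. $\square$
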